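\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\dl}{d_M^{\lambda}}

\title[Sinkhorn Distances at a Fixed Regularization]{Sinkhorn Distances at a Fixed Regularization: Exact and Optimal Relaxed Triangle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cuturi proved that optimal transportation under a mutual information constraint satisfies the triangle inequality. He left the question open for the quantity that Sinkhorn's algorithm returns, the cost $\dl$ of the regularized table at a fixed weight $\lambda$. We answer it. We extend his theorem to a family of distances that contains $\dl$, for every ground metric $M$ and in every dimension, whenever $\Lambda=\lambda\|M\|_\infty\le\log4$. The inequality can fail at $\Lambda=3\log4$. Adding one half of the information penalty restores it for all $\lambda$, and no smaller fraction does. Without this correction it holds up to a factor $(1+o(1))\Lambda/\log\Lambda$, and $\dl$ is within a factor $(2+o(1))\Lambda/\log\Lambda$ of a distance. Both leading constants are optimal. Finally, for histograms with at least five bins, $\dl$ satisfies the triangle inequality for all $\lambda$ if and only if $M$ is a star metric.
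\end{abstract}

\maketitle

\section{Introduction}
Entropic regularization has become a standard way to compare histograms by optimal transportation. \citet{cuturi} proposed it in two forms. The \emph{Sinkhorn distance} $d_{M,\alpha}$ is the least cost of a table with mutual information at most $\alpha$, and the main theorem of that paper is that $d_{M,\alpha}$ satisfies the triangle inequality. The \emph{dual-Sinkhorn divergence} $\dl$ is the cost of the table that is optimal when the constraint is replaced by a penalty with coefficient $1/\lambda$. It is the second form that matrix scaling computes and that Cuturi's experiments use, and he points out that he has no proof that it is a distance. Duality does not give one, because a single $\alpha$ corresponds to three different values of $\lambda$ on the three sides of a triangle.

Later results on triangle inequalities concern other quantities. \citet{muzellec} treat Tsallis entropies, and prove the inequality for the optimal \emph{value} of the penalized problem, that is, for $\dl$ plus the whole information penalty. \citet{bresch} treat R\'enyi divergences. The debiased value is a positive definite loss under assumptions on the kernel \citep{feydy}. \citet{lavenant} show that its square root violates the triangle inequality for the quadratic cost, and build a geodesic distance from its Hessian instead. The divergence $\dl$ itself is studied by \citet{luise} under the name \emph{sharp Sinkhorn distance}. They show that it approximates the unregularized cost exponentially well in $\lambda$, which the penalized value does not. We know of no earlier work that decides its triangle inequality. The difficulty is that $\dl$ is only one part of an objective function, so a feasible table of low cost does not bound it from above.

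We show that the answer is governed by the number $\Lambda=\lambda\|M\|_\infty$. Theorem~\ref{th:main} contains Cuturi's theorem and the triangle inequality for the penalized value. It lowers the required fraction of the penalty from $1$ to less than $1/2$, and to $0$ when $\Lambda\le\log4$. Theorem~\ref{th:relaxed} gives relaxed triangle and polygon inequalities for $\dl$ at every $\Lambda$, with optimal leading constants. Theorem~\ref{th:star} identifies the ground metrics for which $\dl$ needs neither a correction nor a relaxation at any $\lambda$, leaving undecided a single metric on four points. None of our bounds depends on the dimension or on the histograms.

Section~\ref{sec:rem} fixes notation. Section~\ref{sec:main} introduces the family of distances and proves the main theorem. Section~\ref{sec:large} deals with $\dl$ for large weights, and Section~\ref{sec:ex} gives the examples that show optimality. The lemmas are proved in the appendix.

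\section{Reminders on Regularized Transportation}\label{sec:rem}

\subsection{Transportation Tables and Gluing}
Let $d\ge2$, let $\Sigma_d$ be the probability simplex, and let $\mathbf e_1,\dots,\mathbf e_d$ be its vertices. For $r,c\in\Sigma_d$, the set $U(r,c)$ consists of the nonnegative $d\times d$ matrices, or \emph{tables}, with row sums $r$ and column sums $c$. The mutual information of $P\in U(r,c)$ is $I(P)=\KL(P\|rc^T)$, and $U_\alpha(r,c)=\{P\in U(r,c):I(P)\le\alpha\}$. Logarithms are natural and $\dotp{\cdot}{\cdot}$ is the Frobenius product.

We write $\Mcal$ for the set of matrices $M=[m_{ij}]$ of metrics on $\{1,\dots,d\}$, and $\|M\|_\infty=\max m_{ij}$. Positivity of the off-diagonal entries will be needed only for the coincidence axiom and for part (ii) of Theorem~\ref{th:star}.

Two tables $P\in U(x,y)$ and $Q\in U(y,z)$ can be glued into the table $P\circ Q\in U(x,z)$ with entries $\sum_{j:y_j>0}p_{ij}q_{jk}/y_j$. This operation is associative. The triangle inequality for $M$ and the data processing inequality \citep[\S2.8]{cover} give
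\begin{equation}\label{eq:glue}
\dotp{P\circ Q}{M}\le\dotp PM+\dotp QM,\qquad I(P\circ Q)\le\min\{I(P),I(Q)\}.
\end{equation}
These two facts are Cuturi's proof of the triangle inequality for $d_{M,\alpha}(r,c)=\min_{P\in U_\alpha(r,c)}\dotp PM$. The classical transportation distance is $d_M=d_{M,\infty}$.

\subsection{Sinkhorn Tables}
For $0<\lambda<\infty$, set
\[
P^\lambda(r,c)=\operatorname*{argmin}_{P\in U(r,c)}\ \dotp PM+\tfrac1\lambda I(P),\qquad \dl(r,c)=\dotp{P^\lambda(r,c)}{M}.
\]
This agrees with Cuturi's definition, since on $U(r,c)$ the mutual information is a constant minus the entropy. The table $P^\lambda(r,c)$ is the only element of $U(r,c)$ of the form
\begin{equation}\label{eq:scaling}
p_{ij}=u_i\,e^{-\lambda m_{ij}}\,v_j,\qquad u,v\ge0
\end{equation}
\citep[\S4.1]{cuturi}. Its entry $p_{ij}$ is positive exactly when $r_ic_j>0$. Condition~\eqref{eq:scaling} says that $[p_{ij}e^{\lambda m_{ij}}]$ has rank at most one. This is a closed condition, so $P^\lambda(r,c)$ is continuous in $(r,c)$ by compactness and uniqueness. Throughout the paper,
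\[
\Lambda=\lambda\|M\|_\infty .
\]

\section{Penalized Sinkhorn Distances}\label{sec:main}

\subsection{Keeping a Fraction of the Penalty}
We select a table using both a constraint and a penalty, and then report its cost together with a fraction $\theta$ of the penalty.

\begin{definition}[Penalized Sinkhorn Distances]
For $\alpha\in[0,\infty]$, $\lambda\in(0,\infty]$ and $\theta\ge0$, let
\[
d^{\lambda,\theta}_{M,\alpha}(r,c)=\dotp{P}{M}+\tfrac\theta\lambda I(P),\quad\text{where }P\in\operatorname*{argmin}_{T\in U_\alpha(r,c)}\ \dotp TM+\tfrac1\lambda I(T).
\]
\end{definition}

The minimizer is unique when $\lambda<\infty$. When $\lambda=\infty$ we recover $d_{M,\alpha}$. When $\alpha=\infty$ the table is $P^\lambda(r,c)$, so one run of Sinkhorn's algorithm suffices. In that case $\theta=0$ gives $\dl$ and $\theta=1$ gives the penalized value.

\subsection{Metric Properties}
For $0<\Lambda<\infty$ put
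\[
\eta=\tanh^2\frac\Lambda2,\qquad\beta=\frac{e^{2\Lambda}-1}{2\Lambda},\qquad\theta_0(\Lambda)=\max\Big\{0,\ \frac{\beta\eta-2}{2\beta-2}\Big\},
\]
and let $\theta_0(\infty)=1/2$. Since $\eta<1<\beta$, we have $\theta_0(\Lambda)<1/2$ for finite $\Lambda$. The product $\beta\eta$ increases with $\Lambda$ and equals $2.7/\log4<2$ at $\Lambda=\log4$. Hence $\theta_0(\Lambda)=0$ for $\Lambda\le\log4$.

\begin{theorem}\label{th:main}
Let $M\in\Mcal$, $\alpha\in[0,\infty]$, $\lambda\in(0,\infty]$ and $\theta_0(\Lambda)\le\theta\le1$. Then $d^{\lambda,\theta}_{M,\alpha}$ is symmetric and satisfies the triangle inequality, and $\ones_{r\ne c}\,d^{\lambda,\theta}_{M,\alpha}(r,c)$ is a distance on $\Sigma_d$. In particular, these conclusions hold
\begin{enumerate}
\item[(i)] for $\dl$, whenever $e^{-\lambda m_{ij}}\ge1/4$ for all $i,j$;
\item[(ii)] for $\dl+\frac1{2\lambda}I(P^\lambda)$, for every $M$ and every $\lambda$.
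\end{enumerate}
\end{theorem}

Section~\ref{sec:ex} shows that $1/4$ cannot be replaced by $1/64$ in (i), and that $[1/2,1]$ is exactly the set of fractions $\theta$ that work for all $M$ and $\lambda$.

The proof uses the fact that both inequalities in \eqref{eq:glue} can be improved when the glued tables are Sinkhorn tables. The first lemma improves the information inequality. It combines the contraction ratio of \citet{birkhoff} with the classical passage from $\chi^2$ to Kullback-Leibler contraction \citep{ahlswede,polyanskiy}. \citet{asoodeh} prove an analogous bound for locally private channels.

\begin{lemma}[Information Lost by Gluing]\label{lem:sdpi}
Let $P=P^\lambda(x,y)$, $Q=P^\lambda(y,z)$ and $S=P\circ Q$. Then $I(S)\le\eta\min\{I(P),I(Q)\}$.
\end{lemma}

The second lemma is the main step. It shows that lost information forces a saving in cost.

\begin{lemma}[Cost Saved by Gluing]\label{lem:slack}
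With the same notation,
\[
I(P)+I(Q)-I(S)\le(\beta-1)\,\lambda\,\dotp{P+Q-S}{M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Symmetry follows by transposing tables. Since $d^{\lambda,\theta}_{M,\alpha}(r,c)\ge d_M(r,c)>0$ for $r\ne c$, only the triangle inequality needs proof. For $\lambda=\infty$ it follows from \eqref{eq:glue}, so let $\lambda<\infty$. Write
\[
F(T)=\lambda\dotp TM+I(T),\qquad G(T)=F(T)-(1-\theta)I(T).
\]

Suppose first that $\alpha=\infty$. Let $P,Q,S$ be as in the lemmas, let $R=P^\lambda(x,z)$, and let $H=I(P)+I(Q)$. We use in turn $\theta\le1$, the optimality of $R$, Lemma~\ref{lem:slack}, and the bound $I(S)\le\eta H/2$ from Lemma~\ref{lem:sdpi}:
\begin{align*}
G(R)\le F(R)\le F(S)&\le\lambda\dotp{P+Q}{M}-\frac{H-I(S)}{\beta-1}+I(S)\\
&\le\lambda\dotp{P+Q}{M}+\frac{\beta\eta-2}{2\beta-2}\,H\ \le\ G(P)+G(Q).
\end{align*}

For finite $\alpha$, let $P_\alpha,Q_\alpha,R_\alpha$ be the constrained minimizers of $F$. We have $F(P_\alpha)\ge F(P)$. We also have $I(P_\alpha)\le I(P)$, because either $P_\alpha=P$ or $I(P)>\alpha$. Thus $G(P_\alpha)\ge G(P)$, and likewise $G(Q_\alpha)\ge G(Q)$. If $I(R)\le\alpha$, then $R_\alpha=R$ and the first case gives the result.

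If $I(R)>\alpha$, then $I(R_\alpha)=\alpha$, since otherwise $R_\alpha$ would be a local, hence global, minimizer of the convex function $F$ on $U(x,z)$. The table $S_\alpha=P_\alpha\circ Q_\alpha$ lies in $U_\alpha(x,z)$, so $F(R_\alpha)\le F(S_\alpha)$ and $I(R_\alpha)\ge I(S_\alpha)$. By \eqref{eq:glue},
\[
G(R_\alpha)\le G(S_\alpha)\le G(P_\alpha)+G(Q_\alpha).\qedhere
\]
\end{proof}

\section{The Dual-Sinkhorn Divergence for Large Weights}\label{sec:large}

\subsection{Arbitrary Ground Metrics}
We now consider $\dl$ with no correction and no bound on $\Lambda$. For $n\ge2$ let $\nu_n=2-2/n$, so that $\nu_2=1$. For $a>0$ let $\phi(a)>1$ be the solution of $(\phi-1)\log\phi=a$. Then $\phi(a)\sim a/\log a$ as $a\to\infty$.

\begin{theorem}\label{th:relaxed}
Let $M\in\Mcal$, $0<\lambda<\mu<\infty$, $n\ge2$ and $x_0,\dots,x_n\in\Sigma_d$. Put $L=\sum_{t=1}^n\dl(x_{t-1},x_t)$. Then
\begin{align}
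\dl(x_0,x_n)&\le\phi(\nu_n\Lambda)\,L,\label{eq:same}\\
d_M^\mu(x_0,x_n)&\le\Big(1+\frac{\nu_n\lambda}{\mu-\lambda}\Big)L.\label{eq:two}
\end{align}
For each $n$, the best constant in \eqref{eq:same} that depends only on $n$ and $\Lambda$ is $(\nu_n+o(1))\Lambda/\log\Lambda$ as $\Lambda\to\infty$. The constant in \eqref{eq:two} is the best possible for each $n$, $\lambda$ and $\mu$.
\end{theorem}

For instance, $d_M^{2\lambda}(x,z)\le2\dl(x,y)+2\dl(y,z)$ always holds. The proof rests on the next lemma, in which $J(R,S)=\KL(R\|S)+\KL(S\|R)$. The table $S$ below is the \emph{shadow} construction of \citet{eckstein}, who compare it with the optimizer through $\KL(S\|R)$. We need the other half of $J$ as well, and obtain it by also gluing $R$ backwards.

\begin{lemma}[Two-Way Gluing]\label{lem:twoway}
Let $0<\lambda,\mu<\infty$, $P=P^\lambda(x',z')$ and $R=P^\mu(x,z)$. Let $A\in U(x,x')$ and $B\in U(z',z)$ be arbitrary, and let $S=A\circ P\circ B$. Then $S$ and $R$ have the same support, and
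\[
J(R,S)+(\mu-\lambda)\dotp{R-P}{M}\le(\mu+\lambda)\dotp{A+B}{M}.
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:same} and \eqref{eq:two}]
Among the tables $P^\lambda(x_{t-1},x_t)$, let $P$ be one of largest cost $\ell$, so that $\ell\ge L/n$. Let $A$ be the gluing of those that precede it and $B$ the gluing of those that follow it. An empty gluing is a diagonal table. By \eqref{eq:glue}, $\dotp SM\le L$ and $\dotp{A+B}{M}\le L-\ell\le\nu_nL/2$. Lemma~\ref{lem:twoway} gives
\[
d_M^\mu(x_0,x_n)\le\ell+\frac{\mu+\lambda}{\mu-\lambda}(L-\ell)=L+\frac{2\lambda}{\mu-\lambda}(L-\ell),
\]
which proves \eqref{eq:two}.

Applied with both weights equal to $\lambda$, the lemma gives $J(R,S)\le\nu_n\lambda L$ for $R=P^\lambda(x_0,x_n)$. Let $a=\dotp RM$ and $b=\dotp SM\le L$. We may assume $a>L$. Then $b>0$, because the supports agree. Each term $(r_{ik}-s_{ik})\log(r_{ik}/s_{ik})$ of $J(R,S)$ is nonnegative. Two applications of the log-sum inequality therefore give
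\[
\nu_n\Lambda L\ge\sum_{ik}m_{ik}(r_{ik}-s_{ik})\log\frac{r_{ik}}{s_{ik}}\ge(a-b)\log\frac ab\ge(a-L)\log\frac aL .
\]
Hence $a/L\le\phi(\nu_n\Lambda)$. Optimality is proved in Section~\ref{sec:clusters}.
\end{proof}

A relaxed triangle inequality alone does not make a function comparable to a distance. Here the constants stay bounded as $n$ grows, and this does.

\begin{corollary}\label{cor:dist}
For all $M$ and $\lambda$ there is a distance $\rho$ on $\Sigma_d$ such that $\rho(r,c)\le\dl(r,c)\le\phi(2\Lambda)\rho(r,c)$ for all $r\ne c$. The best such factor that depends only on $\Lambda$ is $(2+o(1))\Lambda/\log\Lambda$.
\end{corollary}

\begin{proof}
Set $\rho(r,r)=0$. For $r\ne c$, let $\rho(r,c)$ be the infimum of $L$ over all finite chains from $r$ to $c$. Then $d_M\le\rho\le\dl$, so $\rho$ is a distance, and \eqref{eq:same} gives the upper bound. Conversely, any admissible factor is a valid constant in \eqref{eq:same} for chains of distinct histograms. By Section~\ref{sec:clusters} it is at least $(\nu_n-o(1))\Lambda/\log\Lambda$ for every fixed $n$, and $\nu_n\to2$.
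\end{proof}

\subsection{Star Metrics}
Call $M$ a \emph{star} if there are $\ell_1,\dots,\ell_d\ge0$ with $m_{ij}=\ell_i+\ell_j$ for all $i\ne j$. Examples are the $0$--$1$ metric and every metric on at most three points. Call a metric on four points a \emph{square} if it is a multiple of the graph metric of the $4$-cycle.

\begin{theorem}\label{th:star}
Let $M\in\Mcal$.
\begin{enumerate}
\item[(i)] If $M$ is a star, then $\dl$ satisfies the triangle inequality for every $\lambda$.
\item[(ii)] If $M$ is neither a star nor a square, then $\dl$ violates the triangle inequality for every sufficiently large $\lambda$.
\end{enumerate}
In particular, for $d\ne4$, the inequality holds for all $\lambda$ if and only if $M$ is a star.
\end{theorem}

Part (ii) applies, for example, to any metric that contains four collinear Euclidean points, such as that of a pixel grid. The proof is in the appendix.

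\section{Extremal Examples}\label{sec:ex}

\subsection{Parallel Paths}\label{sec:clusters}
Fix integers $n,N\ge2$ and reals $s,\delta>0$. The bins are the pairs $(i,t)$ with $1\le i\le N$ and $0\le t\le n$. With $a=s|t-t'|/n$, let the distance from $(i,t)$ to $(i',t')$ be $a$ if $i=i'$, and $\delta+2s-a$ otherwise.

This is a metric. Each of the $N$ paths is a subset of a segment of length $s$. Distances between different paths lie in $[\delta+s,\delta+2s]$, and they change by at most the distance moved when one endpoint moves along its path. We have $\|M\|_\infty=\delta+2s$.

Let $x_t$ be uniform on $\{(i,t):i\le N\}$, and let $\gamma=\log(N-1)$. The block of $[e^{-\lambda m}]$ between the supports of $x_t$ and $x_{t'}$ has constant row and column sums. By \eqref{eq:scaling} the Sinkhorn table is proportional to it. For all $\lambda,\mu>0$ we get
\begin{equation}\label{eq:cluster}
d_M^\mu(x_0,x_n)=s+\frac{\delta}{1+e^{\mu\delta-\gamma}},\qquad L=s+\frac{n(\delta+\nu_ns)}{1+e^{\lambda(\delta+\nu_ns)-\gamma}}.
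\end{equation}

\subsubsection{Optimality of \eqref{eq:two}}
Let $0<\xi<\nu_n\lambda/(\mu-\lambda)$, and choose $g$ with $\mu\xi<g<\lambda(\xi+\nu_n)$. Take $s=\gamma/g$ and $\delta=\xi s$, and let $N\to\infty$. By \eqref{eq:cluster}, $d_M^\mu(x_0,x_n)/s\to1+\xi$ and $L/s\to1$.

\subsubsection{Optimality of \eqref{eq:same}}
Let $\lambda=1$, let $\Lambda$ be large, and put $b=\log\log\Lambda$. Take
\[
s=\frac{\log\Lambda+b}{\nu_n},\qquad\delta=\Lambda-2s,\qquad N=1+\lfloor e^{\delta+b}\rfloor .
\]
Then $e^{\delta-\gamma}\to0$ and $e^{\delta+\nu_ns-\gamma}\ge\Lambda\ge\delta+\nu_ns$. Therefore
\begin{equation}\label{eq:asym}
\dl(x_0,x_n)\sim\Lambda,\qquad L\le s+n\sim\frac{\log\Lambda}{\nu_n},\qquad\log N\sim\Lambda .
\end{equation}
This completes the proof of Theorem~\ref{th:relaxed}.

\subsection{Can Another Fraction of the Penalty Be Used?}

\begin{property}
The function $d^{\lambda,\theta}_{M,\infty}$ satisfies the triangle inequality for all $d$, $M$ and $\lambda$ if and only if $1/2\le\theta\le1$.
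\end{property}

\begin{proof}
Sufficiency is part of Theorem~\ref{th:main}. For $\theta<1/2$, use \eqref{eq:asym} with $n=2$. Each table there has mutual information at most $\log N$. The two short sides thus add up to at most $(2\theta+o(1))\Lambda$, while the long side is at least $(1-o(1))\Lambda$.

For $\theta>1$, fix $1<\theta'<\theta$ and $\lambda=1$. Take a star with a center and $N$ leaves at distance $\ell=\frac12\theta'\log N$ from it. Let $x$ be uniform on the leaves and let $y$ be the point mass at the center, so that $d^{1,\theta}_{M,\infty}(x,y)=\ell$. The table $P^1(x,x)$ has off-diagonal mass $q\le Ne^{-2\ell}\to0$ and mutual information at least $(1-q)\log N-\log2$. Hence $d^{1,\theta}_{M,\infty}(x,x)>2\ell$ for large $N$. By continuity, the violation persists for the triple $(x,y,z)$ with $z\ne x$ close to $x$.
\end{proof}

\subsection{Four Bins Are Enough}
Let $0<\epsilon\le1/2$, $r=\epsilon\mathbf e_i+(1-\epsilon)\mathbf e_{i'}$ and $c=\epsilon\mathbf e_j+(1-\epsilon)\mathbf e_{j'}$, where $i\ne i'$ and $j\ne j'$. Put $\delta=m_{ij'}+m_{i'j}-m_{ij}-m_{i'j'}$. The Sinkhorn table has $p_{ij'}=p_{i'j}=\epsilon q$ for some $q\in(0,1)$, and \eqref{eq:scaling} gives
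\begin{equation}\label{eq:2x2}
\frac{\epsilon q^2}{(1-q)(1-\epsilon-\epsilon q)}=e^{-\lambda\delta},\qquad\dl(r,c)=\epsilon m_{ij}+(1-\epsilon)m_{i'j'}+\epsilon q\delta .
\end{equation}
We say that $k$ is \emph{between} $i$ and $j$ if $m_{ik}+m_{kj}=m_{ij}$.

\begin{property}\label{prop:four}
The divergence $\dl$ violates the triangle inequality for all large $\lambda$ if four distinct bins, labelled $1,2,3,4$, satisfy one of the following conditions:
\begin{enumerate}
\item[(A)] $m_{14}+m_{23}>m_{12}+m_{34}$, and neither $2$ nor $3$ is between $1$ and $4$;
\item[(B)] $m_{13}+m_{24}>\max\{m_{12}+m_{34},\,m_{14}+m_{23}\}$, and $m_{14}+m_{43}>m_{12}+m_{23}$.
\end{enumerate}
\end{property}

\begin{proof}
(A) Take $x=\frac12(\mathbf e_1+\mathbf e_3)$, $y=\frac12(\mathbf e_2+\mathbf e_3)$ and $z=\frac12(\mathbf e_2+\mathbf e_4)$. With $f(\delta)=\delta/(1+e^{\lambda\delta/2})$, formula \eqref{eq:2x2} gives
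\begin{gather*}
2\dl(x,y)=m_{12}+f(\delta_1),\qquad2\dl(y,z)=m_{34}+f(\delta_2),\\
2\dl(x,z)=m_{12}+m_{34}+f(\delta_3).
\end{gather*}
Here $\delta_1=m_{13}+m_{23}-m_{12}$, $\delta_2=m_{23}+m_{24}-m_{34}$ and $\delta_3=m_{14}+m_{23}-m_{12}-m_{34}$. Condition (A) says that $0<\delta_3<\min\{\delta_1,\delta_2\}$. Hence $f(\delta_3)>f(\delta_1)+f(\delta_2)$ for large $\lambda$.

(B) Put $\delta_{ij}=m_{i4}+m_{4j}-m_{ij}\ge0$. By the first inequality in (B) there is a $g$ with $\delta_{13}<g<\min\{\delta_{12},\delta_{23}\}$. Take $\epsilon=e^{-\lambda g}$, and let $x,y,z$ be $\epsilon\mathbf e_i+(1-\epsilon)\mathbf e_4$ for $i=1,2,3$. As $\lambda\to\infty$, formula \eqref{eq:2x2} gives $q^2/(1-q)\sim e^{\lambda(g-\delta)}$. So $q\to0$ for $(x,y)$ and $(y,z)$, and $q\to1$ for $(x,z)$. Therefore
\[
\frac{\dl(x,z)}{\dl(x,y)+\dl(y,z)}\to\frac{m_{14}+m_{43}}{m_{12}+m_{23}}>1.\qedhere
\]
\end{proof}

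For an explicit instance of (A), take the metric with $m_{12}=m_{34}=1$, $m_{14}=2$ and $m_{13}=m_{23}=m_{24}=3$, and take $\lambda=\log4$. Then $\Lambda=\log64$ and
\[
\dl(x,z)=\frac76>\frac{19}{33}+\frac{19}{33}=\dl(x,y)+\dl(y,z).
\]
For an instance of (B), take the path metric of the cycle $1,2,3,4$ with edge lengths $1,1,h,h$, where $h>1$. The limiting ratio is $h$. Thus no constant independent of $M$ and $\lambda$ can relax the triangle inequality, even when $d=4$.

\section{Conclusion}
The cost returned by Sinkhorn's algorithm satisfies the triangle inequality for every ground metric when the regularization is strong, and for every regularization when the ground metric is a star. In the remaining cases one can add half of the information penalty, or accept a factor of order $\Lambda/\log\Lambda$, and neither can be improved in general. We have not settled two points. The largest $\Lambda$ up to which $\dl$ always satisfies the triangle inequality is located only between $\log4$ and $3\log4$. We also do not know whether the square satisfies it for all $\lambda$.

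\section{Appendix: Proofs}
In the proofs of the three lemmas, each index ranges over the support of the corresponding histogram.

\begin{proof}[Proof of Lemma~\ref{lem:sdpi}]
By transposition it suffices to prove $I(S)\le\eta I(P)$.

First let $p,p'$ be probability vectors with $p_kp'_l\le e^{2\Lambda}p_lp'_k$ for all $k,l$. For a set $E$, put $a=\sqrt{p(E)p'(E^c)}$ and $b=\sqrt{p(E^c)p'(E)}$. Then $a\le e^\Lambda b$, and $a+b\le1$ by Cauchy-Schwarz. If $p(E)>p'(E)$, it follows that
\begin{equation}\label{eq:tv}
p(E)-p'(E)=a^2-b^2\le\frac{a-b}{a+b}\le\frac{e^\Lambda-1}{e^\Lambda+1}=\sqrt\eta .
\end{equation}

Let $W$ be the stochastic matrix $[q_{jk}/y_j]$. Let $\pi$ be any positive probability vector on the support of $y$, and let $W^*=[\pi_jW_{jk}/(\pi W)_k]_{kj}$ be the reversed stochastic matrix. By \eqref{eq:scaling}, both $W$ and $W^*$ are diagonal scalings of matrices with entries in $[e^{-\Lambda},1]$. Hence \eqref{eq:tv} applies to any two rows of either one, and each multiplies the oscillation $\max f-\min f$ of a vector $f$ by at most $\sqrt\eta$.

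The operator $WW^*$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and it preserves the vectors of mean zero. An eigenvector of mean zero has positive oscillation, so its eigenvalue is at most $\eta$. Given $\xi$ with $\sum_j\xi_j=0$, take $f_j=\xi_j/\pi_j$. We obtain
\begin{equation}\label{eq:chi}
\sum_k\frac{(\xi W)_k^2}{(\pi W)_k}=\dotp{f}{WW^*f}_{L^2(\pi)}\le\eta\sum_j\frac{\xi_j^2}{\pi_j}.
\end{equation}

For a probability vector $p$ on the support of $y$, Taylor's formula gives
\[
\KL(p\|y)=\int_0^1(1-t)\sum_j\frac{(p_j-y_j)^2}{y_j+t(p_j-y_j)}\,dt,
\]
and the same formula holds for $pW$ and $yW=z$. Using \eqref{eq:chi} with $\xi=p-y$ and $\pi=y+t\xi$, we get $\KL(pW\|z)\le\eta\,\KL(p\|y)$. Take $p=(p_{ij}/x_i)_j$ and average over $i$ with weights $x_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Let $t_{ijk}=p_{ij}q_{jk}/y_j$, a probability distribution whose two-index marginals are $P$, $Q$ and $S$. Let $\tau_{ijk}=\lambda(m_{ij}+m_{jk}-m_{ik})$. Then $0\le\tau_{ijk}\le2\Lambda$ and
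\[
\sum_{ijk}t_{ijk}\tau_{ijk}=\lambda\dotp{P+Q-S}{M}.
\]
Consider the conditional law $\pi_{ik}(j)=t_{ijk}/s_{ik}$ of the middle index. By \eqref{eq:scaling} there is a positive probability vector $\omega$, \emph{independent of $(i,k)$}, such that $\pi_{ik}(j)=Z_{ik}\,\omega_je^{-\tau_{ijk}}$ for some constants $Z_{ik}$. Since $\sum_j\omega_j=1$, we have $Z_{ik}=\sum_j\pi_{ik}(j)e^{\tau_{ijk}}$. Now $\log Z\le Z-1$, and $e^\tau-1\le\beta\tau$ on $[0,2\Lambda]$ by convexity. Hence
\[
\KL(\pi_{ik}\|\omega)=\log Z_{ik}-\sum_j\pi_{ik}(j)\tau_{ijk}\le(\beta-1)\sum_j\pi_{ik}(j)\tau_{ijk}.
\]
On the other hand,
\[
\frac{\pi_{ik}(j)}{\omega_j}=\frac{p_{ij}}{x_iy_j}\cdot\frac{q_{jk}}{y_jz_k}\cdot\frac{x_iz_k}{s_{ik}}\cdot\frac{y_j}{\omega_j},
\]
so that $\sum_{ik}s_{ik}\KL(\pi_{ik}\|\omega)=I(P)+I(Q)-I(S)+\KL(y\|\omega)$. The last term is nonnegative, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twoway}]
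Let $\bar P,\bar R,\bar S$ be the densities of $P,R,S$ with respect to the products of their marginals. Then
\[
\bar s_{ik}=\sum_{jl}\frac{a_{ij}}{x_i}\,\frac{b_{lk}}{z_k}\,\bar p_{jl}
\]
is a convex combination of positive numbers, which proves the claim on supports. Let $P'=A^T\circ R\circ B^T\in U(x',z')$. Its entries are $\sum_{ik}r_{ik}a_{ij}b_{lk}/(x_iz_k)$. The concavity of the logarithm and \eqref{eq:glue} give, respectively,
\[
\dotp{R}{\log\bar S}\ge\dotp{P'}{\log\bar P},\qquad\dotp{S}{\log\bar S}=I(S)\le I(P)=\dotp{P}{\log\bar P}.
\]
By \eqref{eq:scaling}, $\log\bar P+\lambda M$ is a function of the row plus a function of the column. It is therefore orthogonal to $P-P'$. In the same way, $\log\bar R+\mu M$ is orthogonal to $S-R$. Hence
\[
J(R,S)=\dotp{S-R}{\log\bar S}-\dotp{S-R}{\log\bar R}\le\lambda\dotp{P'-P}{M}+\mu\dotp{S-R}{M}.
\]
Finally, \eqref{eq:glue} and the symmetry of $M$ give $\dotp{P'}{M}\le\dotp{R+A+B}{M}$ and $\dotp SM\le\dotp{P+A+B}{M}$. Substituting these bounds proves the lemma.
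\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}(i)]
By continuity we may assume that $x,y,z$ have positive entries. Let $\kappa_i=e^{-2\lambda\ell_i}\in(0,1]$. For a matrix $T$, define the linear forms
\begin{gather*}
u_i(T)=\sum_{j\ne i}t_{ij},\qquad v_i(T)=\sum_{j\ne i}t_{ji},\qquad w_i(T)=\frac{u_i(T)+v_i(T)}2,\\
n_i(T)=\sum_{j\ne i}\big(w_j(T)+\kappa_jt_{jj}\big)-w_i(T).
\end{gather*}
Then $\dotp TM=2\sum_i\ell_iw_i(T)$. If $T$ is a Sinkhorn table, \eqref{eq:scaling} provides vectors $a,b$ with $t_{ij}=a_ib_j$ for $i\ne j$ and $\kappa_it_{ii}=a_ib_i$. The number $\sum_{j\ne i}w_j(T)-w_i(T)$ is the off-diagonal mass outside row $i$ and column $i$. Hence $n_i(T)=\sum_{j\ne i}\sum_{k\ne i}a_jb_k$, and
\begin{equation}\label{eq:star}
u_i(T)\,v_i(T)=\kappa_i\,t_{ii}\,n_i(T).
\end{equation}

Let $P,Q,R$ be the Sinkhorn tables of $(x,y)$, $(y,z)$ and $(x,z)$. Write $U_i,V_i,W_i,N_i$ for the values of the four forms at $P+Q$. All are positive. Put $\epsilon_i=p_{ii}+q_{ii}-y_i-r_{ii}$. The marginal constraints give
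\[
u_i(R)=U_i+\epsilon_i,\qquad v_i(R)=V_i+\epsilon_i,\qquad w_i(R)=W_i+\epsilon_i .
\]
It is therefore enough to show that $\epsilon_i\le0$ for all $i$.

Suppose instead that $\sigma=\max_j\epsilon_j/W_j$ is positive, and let $i$ attain the maximum. Since $p_{ii},q_{ii}\le y_i$ and $\epsilon_i>0$, we have $r_{ii}\le\min\{p_{ii},q_{ii}\}$. Since $r_{jj}-p_{jj}-q_{jj}\le-\epsilon_j$ for every $j$,
\[
n_i(R)-N_i\le\sum_{j\ne i}(1-\kappa_j)\epsilon_j-\epsilon_i\le\sigma\Big(\sum_{j\ne i}W_j-W_i\Big)\le\sigma N_i .
\]
Applying \eqref{eq:star} to $R$, and then to $P$ and $Q$, we obtain
\[
(U_i+\epsilon_i)(V_i+\epsilon_i)\le(1+\sigma)\kappa_i\big(p_{ii}n_i(P)+q_{ii}n_i(Q)\big)\le(1+\sigma)U_iV_i .
\]
But the left side is at least $U_iV_i+2\sigma W_i^2\ge(1+2\sigma)U_iV_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}(ii)]
Since $M$ is not a star, $d\ge4$. By Property~\ref{prop:four}, we may assume that no labelled quadruple of bins satisfies (A) or (B). A quadruple has three pairings, with sums $m_{12}+m_{34}$, $m_{13}+m_{24}$ and $m_{14}+m_{23}$. Call it \emph{balanced} if these sums are equal.

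\emph{Step 1: every quadruple is balanced or a square.} Because (A) fails, whenever the sum of a pairing is not minimal, each of its pairs has one of the other two points between its endpoints. Take an unbalanced quadruple and a pairing of largest sum. Label it $\{1,3\},\{2,4\}$ in such a way that $2$ is between $1$ and $3$, and $3$ is between $2$ and $4$. With $a=m_{12}$, $b=m_{23}$, $c=m_{34}$ and $h=m_{14}$, we have $m_{13}=a+b$ and $m_{24}=b+c$.

Neither $1$ nor $4$ is between $2$ and $3$, because $m_{13},m_{24}>b$. Neither $3$ nor $4$ is between $1$ and $2$, because $m_{13}>a$ and $m_{14}+m_{42}=h+c+b>m_{13}$. The sums $b+h$ and $a+c$ are therefore both minimal, so $a+c=b+h<m_{13}+m_{24}$. The first inequality of (B) now holds for every relabelling that preserves the pairing $\{1,3\},\{2,4\}$. Its second inequality must always fail, which forces $a+b=c+h$ and $a+h=b+c$. The three equalities give $a=b=c=h$, so the quadruple is a square.

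\emph{Step 2: some quadruple is a square.} Otherwise all quadruples are balanced. For distinct $i,j,k$, the number $\ell_i=\frac12(m_{ij}+m_{ik}-m_{jk})\ge0$ is then unchanged when $j$ or $k$ is replaced by a fourth bin, so it depends only on $i$. Since $\ell_i+\ell_j=m_{ij}$, the metric $M$ would be a star.

\emph{Step 3: a fifth bin.} Rescale $M$ and $\lambda$ so that the square, labelled $1,2,3,4$ in cyclic order, has side $1$. As $M$ is not itself a square, there is a fifth bin $5$. For each $i$ modulo $4$, the quadruple formed by $5$ and $i-1,i,i+1$ is either balanced, in which case $m_{5,i\pm1}=m_{5i}+1$, or a square, in which case $m_{5i}=2$ and $m_{5,i\pm1}=1$. The first case is impossible for an $i$ that maximizes $m_{5i}$, say $i=2$. Thus $m_{52}=2$ and $m_{51}=m_{53}=1$. For $i=4$ the first case would give $m_{54}=0$, so $m_{54}=2$.

\emph{Step 4: a violation on these five bins.} Let $x,y,z$ be uniform on $\{1,4,5\}$, $\{2,4,5\}$ and $\{2,3,5\}$. With the supports in this order, the cost matrices of $(x,y)$ and $(x,z)$ are
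\[
C_1=\begin{pmatrix}1&1&1\\2&0&2\\2&2&0\end{pmatrix},\qquad C_2=\begin{pmatrix}1&2&1\\2&1&2\\2&1&0\end{pmatrix}.
\]
After reordering, that of $(y,z)$ is $C_1^T$. For $C\in\{C_1,C_2\}$, let $T$ be three times the Sinkhorn table. It is doubly stochastic, and so it is a convex combination of permutation matrices, with weights $\omega_\pi$. Put $\Delta_\pi=\sum_i(C_{i\pi(i)}-C_{ii})$, and let $E_\pi$ be the set of indices moved by $\pi$. Then, using \eqref{eq:scaling} for the second identity,
\begin{equation}\label{eq:perm}
\dotp TC=\operatorname{tr}C+\sum_\pi\omega_\pi\Delta_\pi,\qquad\prod_{i\in E_\pi}t_{i\pi(i)}=e^{-\lambda\Delta_\pi}\prod_{i\in E_\pi}t_{ii}.
\end{equation}
Since $\omega_\pi\le t_{i\pi(i)}$ for all $i$, we get $\omega_\pi\le e^{-\lambda\Delta_\pi/|E_\pi|}$ for $\pi\ne\mathrm{id}$.

For $C_1$, the transpositions have $\Delta_\pi\in\{2,4\}$ and the two $3$-cycles have $\Delta_\pi=4$. Hence
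\[
3\dl(x,y)=3\dl(y,z)=1+O(e^{-\lambda}).
\]
For $C_2$, every $\pi\ne\mathrm{id}$ has $\Delta_\pi\ge2$, so each $t_{ii}$ tends to $1$. The cycle $1\mapsto3\mapsto2\mapsto1$ has $\Delta_\pi=2$. By \eqref{eq:perm}, some off-diagonal entry of $T$ is at least $(1-o(1))e^{-2\lambda/3}$, and then so is $1-\omega_{\mathrm{id}}$. Therefore
\[
3\dl(x,z)\ge2+(2-o(1))e^{-2\lambda/3},
\]
which exceeds $3\dl(x,y)+3\dl(y,z)$ for all large $\lambda$.
\end{proof}

\end{document}
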